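# The price of nonparametric help in local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias of a local linear smoother can be lowered by subtracting a helper function before smoothing and adding it back afterwards. Lee, Mammen, Nielsen and Park pick the helper from a parametric family by profiling. We ask what such a choice costs, relative to an oracle that knows the best helper, in the worst case over all regression functions. Risk is measured at the design points, the errors are homoscedastic, and the design density is positive and Lipschitz. For bandwidths of order $n^{-1/5}$, a whole Sobolev ball of smoothness $s>3$ can be profiled out for a vanishing fraction of the cost of one least squares parameter. In large samples, a symmetrized estimator then has smaller risk than the oracle at every regression function. For Gaussian errors and kernels with nonnegative Fourier transform, the threshold $s=3$ is exact. Under these conditions and for a range of bandwidths, we find the order of the minimax excess risk for every $s>2$, up to a bounded additive term. When it diverges and $s\le 7/2$, we find its exact constant, which penalized profiling attains.

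**AMS 2000 subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Local linear estimation, profiling, minimax regret, degrees of freedom, oracle inequality.

## 1. Introduction

We consider the model $Y_i=m(X_i)+\varepsilon_i$, $1\le i\le n$, with $X_i\in[0,1]$ and error variance $\sigma^2$. Expectations are conditional on the design. In matrix expressions a function stands for the vector of its values at the design points, and $|\cdot|$ is the Euclidean norm. Let $S$ be the matrix of the local linear smoother with bandwidth $h$, and put $A=I-S$. A function $g$, which we call a helper, gives the estimator
$$\hat m_g=g+S(Y-g)=SY+Ag. \tag{1.1}$$
Lee, Mammen, Nielsen and Park [10] choose $g$ from a parametric family by minimizing the profile criterion $|A(Y-g)|^2$. They show that, to first order, this performs as well as the member of the family that minimizes $\mathrm E(m''-g'')^2(X)$.

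We study what is lost by having to choose. Define the risk of an estimator $\bar m$ by $\mathcal R(\bar m,m)=\sigma^{-2}\mathrm E|\bar m-m|^2$. On this scale every parameter of a least squares fit costs one unit, and
$$\mathcal R(\hat m_g,m)=\sigma^{-2}|A(m-g)|^2+\|S\|_F^2, \tag{1.2}$$
where $\|\cdot\|_F$ is the Frobenius norm. For a class $\mathcal G$ of helpers, the regret of $\bar m$ and the minimax regret are
$$\rho(\bar m)=\sup_m\Big\{\mathcal R(\bar m,m)-\inf_{g\in\mathcal G}\mathcal R(\hat m_g,m)\Big\},\qquad \rho^*=\inf_{\bar m}\rho(\bar m). \tag{1.3}$$
The supremum is over all regression functions, and the last infimum is over all estimators.

Counting parameters suggests a regret of order $d$ for a $d$-dimensional family, and a diverging regret for an infinite-dimensional class. Both guesses fail. For a fixed linear family of smooth helpers, the regret of profiling tends to zero. The reason is that the residual $Ag$ of a smooth helper is itself smooth away from the boundary, so $S$ has already fitted the noise in that direction.

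Our main results concern a Sobolev ball $\mathcal G$ of smoothness $s>2$. For bandwidths with $nh^4\to\infty$ and $nh^{2s+1}\to0$, we prove that
$$c\,r_n-C\le\rho^*\le C\,r_n-c \tag{1.4}$$
with probability tending to one. Here $c,C>0$, and $r_n$ is an explicit rate that changes form at $s=7/2$. The lower bound assumes Gaussian errors and a kernel with nonnegative Fourier transform. Under these assumptions we also obtain the limit of $\rho^*/r_n$ when $s\le7/2$ and $r_n\to\infty$.

For $h\asymp n^{-1/5}$, the rate $r_n$ tends to zero if $s>3$ and to infinity if $s<3$. In the first case a single estimator beats all the estimators $\hat m_g$, $g\in\mathcal G$, at every $m$. In the second case the lower bound shows that no estimator matches them.

Smoothing with a parametric start was developed in [8, 7, 6], and profiling with kernel smoothers in [13]. The method of [10] was carried over to additive models in [9]. These studies of bias reduction treat a fixed regression function and a fixed parametric family, to first order. Regression helped by one given black-box predictor is studied in [18]. Our starting point is Remark 2 of [10], which observes that the leading noise terms of the profile estimator cancel away from the boundary.

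Problem (1.3) is also one of aggregating affine estimators. Since the estimators (1.1) share their linear part, profiling coincides with minimizing Mallows' $C_p$. On our scale, matching the best of $d$ affine estimators costs $O(\log d)$, see [1], and matching their best convex combination costs $O(d)$, see [11]. These orders are optimal in the worst case over the candidates, the second for $d\le\sqrt n$; see also [17]. For ordered linear smoothers the cost is $O(1)$, see [2]. None of these bounds tends to zero, and Remark 1 explains why a bound by effective dimension diverges in our problem. We borrow the symmetrization of a linear estimator from Cohen [5], and the use of Gaussian priors for exact constants from Pinsker [12]. The reading of $I-S$ as a Laplacian appears, for example, in [16].

Section 2 presents the estimators and the main results. Section 3 treats profiling under a norm constraint and heteroscedastic errors. All proofs are in the Appendix.

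## 2. Methodology and theory

Put $z_{ij}=(X_j-X_i)/h$ and $\hat\mu_{l,i}=(nh)^{-1}\sum_j z_{ij}^lK(z_{ij})$. The local linear smoother has entries
$$S_{ij}=\frac1{nh}\cdot\frac{\hat\mu_{2,i}-\hat\mu_{1,i}z_{ij}}{\hat\mu_{0,i}\hat\mu_{2,i}-\hat\mu_{1,i}^2}\,K(z_{ij}).$$
The same bandwidth is used for profiling and for smoothing. Our basic assumptions are as follows.

**(A1)** The $X_i$ are i.i.d. with a density $f$ on $[0,1]$ that is Lipschitz and strictly positive. Given the design, the errors are uncorrelated with mean zero and variance $\sigma^2>0$.

**(A2)** The kernel $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.

**(A3)** The bandwidth is nonrandom, with $h\to0$ and $nh^4\to\infty$.

Let $F_n$ and $F$ be the empirical and true distribution functions of the design. By (A3), the event
$$\sup_x|F_n(x)-F(x)|\le h^2 \tag{2.1}$$
has probability tending to one. *All results below hold on this event for all large $n$, with nonrandom remainder bounds.* Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $K$, $f$ and the smoothness $s$. The $o(1)$ terms and the meaning of "large $n$" may depend on all fixed quantities and on the bandwidth sequence.

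We begin with the estimator of [10]. If $\mathcal G$ is a linear space, it equals $\hat m=SY+PAY$, where $P$ is the orthogonal projection onto $A\mathcal G$.

**Proposition 1.** *Assume (A1)–(A3). Let $\mathcal G$ be spanned by fixed $g_1,\dots,g_d\in C^2[0,1]$ with linearly independent second derivatives. Let $w$ be the largest of the moduli of continuity of the $g_j''$. Then, for every $m$,*
$$\mathcal R(\hat m,m)-\inf_{g\in\mathcal G}\mathcal R(\hat m_g,m)=d-\|PS\|_F^2=O\big(h+w(h)^2\big).$$
*The implied constant may depend on $g_1,\dots,g_d$.*

Since each parameter costs $o(1)$, we may try to use infinitely many. Let $\mathcal Fg(\omega)=\int g(x)e^{-\mathrm i\omega x}dx$. Let $H^s$ be the Sobolev space of real functions on $\mathbb R$ with norm given by
$$\|g\|_s^2=\frac1{2\pi}\int(1+\omega^2)^s|\mathcal Fg(\omega)|^2\,d\omega .$$
From now on $\mathcal G=\{g:\|g\|_s\le R\}$, with $s$ and $R>0$ fixed. Only the restriction of $g$ to $[0,1]$ enters (1.1), so no boundary conditions are imposed.

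**(A4)** $s>2$ and $nh^{2s+1}\to0$.

Bandwidths of order $n^{-1/5}$ satisfy (A3) and (A4) for every $s>2$.

The penalized profile estimator is
$$\hat g_\lambda=\arg\min_{g\in H^s}\big\{|A(Y-g)|^2+\lambda\|g\|_s^2\big\},\qquad \hat m_\lambda=SY+A\hat g_\lambda. \tag{2.2}$$
It has a closed form. Let $\Gamma_{ij}=(2\pi)^{-1}\int(1+\omega^2)^{-s}e^{\mathrm i\omega(X_i-X_j)}d\omega$, and put
$$V=\lambda^{-1}A\Gamma A^\top,\qquad J=V(I+V)^{-1},\qquad Q=(I-J)A.$$
Then $\hat m_\lambda=SY+JAY=Y-QY$. We also consider its symmetrization, defined at the design points by
$$\check m_\lambda=Y-(Q^\top Q)^{1/2}Y. \tag{2.3}$$

Put $\eta_n=nh^{2s+1}R^2/\sigma^2$, which tends to zero, and define
$$r_n=\frac1h\times\begin{cases}\eta_n^{1/2}, & 2<s<7/2,\\ \{\eta_n\log(1/\eta_n)\}^{1/2}, & s=7/2,\\ \eta_n^{3/(2s-1)}, & s>7/2.\end{cases} \tag{2.4}$$
This rate is of smaller order than the variance term $\|S\|_F^2\asymp1/h$ in (1.2). For a fixed $\gamma>0$ we take
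$$\lambda\sim\gamma\,\sigma^2r_n/R^2, \tag{2.5}$$
where $\sim$ means that the ratio tends to one.

**Proposition 2.** *Assume (A1)–(A4) and (2.5). Then*
$$\rho(\hat m_\lambda)\le Cr_n+o(1),\qquad \rho(\check m_\lambda)\le Cr_n-c,$$
*where $C$ may also depend on $\gamma$.*

**Remark 1.** Bounding the extra variance by the effective dimension would give a regret bound of order $\lambda+\operatorname{tr}J$. This diverges for every choice of $\lambda$. Indeed, the proof of Proposition 1 gives subspaces of any fixed dimension on which $|Ag|^2/\|g\|_s^2$ is at least of order $nh^4$. The proof of Proposition 2 instead weights each direction by its roughness at the scale $h$.

For the converse, put $\kappa(t)=\int K(z)\cos(tz)\,dz$ and $\mu_2=\int z^2K(z)\,dz$. We add two assumptions.

**(A5)** Given the design, the errors are independent $N(0,\sigma^2)$ variables.

**(A6)** $\kappa(t)\ge0$ for all $t$.

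The triangular kernel satisfies (A6). The condition is familiar from the admissibility of kernel density estimators [4]. Define $\gamma_s>0$ by
$$\gamma_s^2=\frac2\pi\int_{-\infty}^{\infty}\frac{\kappa(t)\{1-\kappa(t)\}^3}{|t|^{2s}}\,dt\quad(2<s<7/2),\qquad \gamma_{7/2}^2=\frac{\mu_2^3}{12\pi}.$$

**Proposition 3.** *Assume (A1)–(A6). Then $\rho^*\ge cr_n-C$. If moreover $s\le7/2$ and $r_n\to\infty$, then*
$$\rho^*\sim\gamma_s\,r_n\sim\rho(\hat m_\lambda),$$
*where $\lambda$ satisfies (2.5) with $\gamma=\gamma_s$.*

In this regime penalized profiling is therefore asymptotically minimax, constant included, among all estimators. Evaluating (2.4) at the usual bandwidth gives the threshold announced in the introduction.

**Corollary 1.** *Assume (A1) and (A2), and let $h=h_0n^{-1/5}$ with $h_0>0$ fixed.*

*(i) If $s>3$ and (2.5) holds, then $\rho(\hat m_\lambda)\le o(1)$, and*
$$\mathcal R(\check m_\lambda,m)\le\mathcal R(\hat m_g,m)-c\quad\text{for all } m \text{ and all } g\in\mathcal G.$$

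*(ii) If $s=3$, then $\rho^*<0$ when $h_0^{5/2}R/\sigma\le c$. Under (A5) and (A6), $\rho^*>0$ when $h_0^{5/2}R/\sigma\ge C$.*

*(iii) If $2<s<3$ and (A5), (A6) hold, then $\rho^*\sim\gamma_s(R/\sigma)h_0^{s-1/2}n^{(3-s)/5}$.*

**Remark 2.** In case (i) neither $R$ nor $\sigma$ needs to be known, because $\gamma$ is arbitrary. For example, with $s=4$ the choice $\lambda=n^{-1/7}$ serves all radii. By (A.7) below and the density of smooth functions, every fixed $m\in C^2[0,1]$ then satisfies
$$\mathcal R(\hat m_\lambda,m)\le\|S\|_F^2+o(nh^4).$$
Thus the leading squared bias, which the method of [10] reduces, disappears. Gains of this kind at each fixed $m$ are a known form of superefficiency [3]. Here they come with a uniform guarantee: since $0\in\mathcal G$, at no $m$ does the risk exceed that of the local linear estimator by more than $o(1)$.

**Remark 3.** The results concern loss at the design points and nonrandom bandwidths. The lower bound uses the unrestricted supremum over $m$ in (1.3), and we do not claim it for $m$ confined to a smoothness ball. For $s>7/2$ we have not determined the exact constant.

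## 3. Extensions

Nonlinear families are fitted in [10] by minimizing the profile criterion over the parameter set, without a penalty. We can do the same with the Sobolev ball as the parameter set:
$$\tilde g\in\arg\min_{g\in\mathcal G}|A(Y-g)|^2,\qquad\tilde m=SY+A\tilde g.$$
The vector $A\tilde g$ is unique, being the projection of $AY$ onto the compact convex set $A\mathcal G$. This estimator uses neither $\lambda$ nor $\sigma$.

**Proposition 4.** *Assume (A1)–(A5). If $s<7/2$, then $\rho(\tilde m)\le Cr_n+o(1)$. If $h\asymp n^{-1/5}$, then $\rho(\tilde m)\le o(1)$ for every $s>3$.*

The bound for penalized profiling also holds when the error variance changes smoothly.

**Proposition 5.** *Replace the error variance in (A1) by $\sigma^2v(X_i)$, where $v$ is a fixed positive Lipschitz function. Under the other assumptions of Proposition 2, $\rho(\hat m_\lambda)\le Cr_n+o(1)$, where $C$ may also depend on $\gamma$ and $v$.*

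## Appendix

We write $\|\cdot\|$ for the operator norm, $\preceq$ for the order of symmetric matrices, $B^+$ for the Moore–Penrose inverse and $\mathbf 1$ for the vector of ones. The $\ell^1$ and maximum norms of a vector are $|\cdot|_1$ and $|\cdot|_\infty$.

### A.1. Comparison with a graph Laplacian

Divide $[0,1]$ into $\lfloor1/h\rfloor$ blocks $U_b$ of equal length, which lies between $h$ and $2h$. Let $U_b'$ be the union of $U_b$ and its neighbours. All blocks but the first and last are called interior, as are the indices of their design points. Put $d_b=h$ for interior blocks and $d_b=1$ for the other two. Let $D$ be diagonal with $D_{ii}=d_b^2$ for $X_i\in U_b$.

By (2.1), a subinterval of length comparable to $h$ contains a number of design points comparable to $nh$. In particular $\operatorname{tr}D\le Cnh$. If $\phi$ is supported in $[-1,1]$ and has total variation $\mathrm{TV}(\phi)$, then integration by parts and (2.1) give
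$$\frac1{nh}\sum_j\phi(z_{ij})=f(X_i)\int_{-X_i/h}^{(1-X_i)/h}\phi(z)\,dz+O\big(h\,\mathrm{TV}(\phi)\big). \tag{A.1}$$
Hence the determinants in the definition of $S$ are bounded away from zero, and
$$|S_{ij}|\le\frac{C}{nh}1\{|z_{ij}|\le1\},\qquad S_{ij}=\{1+O(h)\}\frac{K(z_{ij})}{nhf(X_i)}\quad\text{for interior } i. \tag{A.2}$$
The absolute row and column sums of $S$ are bounded, so $\|A\|\le C$. Recall also that $A$ annihilates linear functions.

For real $t$ put $e_t(x)=e^{\mathrm itx/h}$, $u_t=Ae_t$ and $a(t)=1-\kappa(t)$.

**Lemma 1.** *Assume (A1)–(A3). There is a symmetric matrix $B$ with $0\preceq B\preceq2I$ and null space spanned by $\mathbf 1$, such that $\Delta=A-B$ satisfies the following.*

*(i) $(u^\top\Delta v)^2\le C(u^\top Du)(v^\top Bv)$ for all $u,v\in\mathbb R^n$.*

*(ii) $\operatorname{tr}(\Delta B^+\Delta^\top)\le C$.*

*(iii) For all real $t$, we have $|u_t|_\infty\le C\min(t^2,1)$ and, for $j=1,2$,*
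$$u_t^*Du_t+\big|u_t^*B^ju_t-na(t)^{2+j}\big|\le Cnh\min(t^4,t^2).$$

*(iv) $\|A-A^\top\|_F\ge c$.*

*Under (A6) we also have $B\preceq I$.*

*Proof.* Let
$$T_{ij}=(1-C_0h)\frac{K(z_{ij})}{nh\sqrt{f(X_i)f(X_j)}},\qquad q=\mathbf 1-T\mathbf 1.$$
By (A.1), we can fix $C_0$ so that $0<q_i\le Cd_b$ for $X_i\in U_b$. Let $q^{(b)}$ be $q$ with the entries outside block $b$ set to zero, and define
$$S^0=T+\sum_b\frac{q^{(b)}q^{(b)\top}}{\mathbf 1^\top q^{(b)}},\qquad B=I-S^0 .$$
The matrix $S^0$ is symmetric, with nonnegative entries and unit row sums. Therefore $0\preceq B\preceq 2I$ and
$$v^\top Bv=\frac12\sum_{i,j}S^0_{ij}(v_i-v_j)^2. \tag{A.3}$$
Under (A6), $K$ is a positive definite function. Then $S^0\succeq0$ and $B\preceq I$.

Cut $U_b'$ into 24 equal cells. Each contains of the order of $nh$ points, and $T_{ij}\ge c/(nh)$ for points in the same or adjacent cells. For any $N$ numbers, $\sum_i(v_i-\bar v)^2=(2N)^{-1}\sum_{i,j}(v_i-v_j)^2$. Apply this to each pair of adjacent cells, and compare the means of overlapping pairs. This gives
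$$o_b(v)^2:=\min_{x\in\mathbb R}\sum_{X_i\in U_b'}(v_i-x)^2\le C\sum_{X_i,X_j\in U_b'}S^0_{ij}(v_i-v_j)^2 .$$
Thus $\sum_bo_b(v)^2\le Cv^\top Bv$, which also identifies the null space of $B$.

Let $\Delta_b$ consist of the rows of $\Delta=S^0-S$ in block $b$. These rows sum to zero and are supported in $U_b'$. The $b$th correction term in $S^0$ has Frobenius norm at most $|q^{(b)}|_\infty$. Together with (A.2), this gives $\|\Delta_b\|_F\le Cd_b$. Hence $|\Delta_bv|\le Cd_bo_b(v)$, and (i) follows by the Cauchy–Schwarz inequality.

In the same way, a single row $\Delta_{i\cdot}$ satisfies $(\Delta_{i\cdot}v)^2\le C|\Delta_{i\cdot}|^2v^\top Bv$. So $\Delta_{i\cdot}B^+\Delta_{i\cdot}^\top\le C|\Delta_{i\cdot}|^2$. Summing over $i$ proves (ii), because $\sum_bd_b^2\le3$.

For (iii), put $\phi_t(z)=e^{\mathrm itz}-1-\mathrm itz$. Then $(u_t)_i=-e_t(X_i)\sum_jS_{ij}\phi_t(z_{ij})$, and $|\phi_t|,|\phi_t'|\le t^2$ on $[-1,1]$. There are $O(nh)$ non-interior indices, so (A.1) and (A.2) give
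$$|u_t|_\infty+a(t)\le C\min(t^2,1),\qquad|u_t-a(t)e_t|_1\le Cnht^2.$$
Likewise, $|Be_t-a(t)e_t|_1\le Cnh(1+|t|)$. The absolute row and column sums of $B$ are at most 2, so a bound of the same order holds for $B^2e_t-a(t)^2e_t$. In $u_t^*B^ju_t$, first replace $u_t$ by $a(t)e_t$, and then replace $B^je_t$ by $a(t)^je_t$. The total error is at most
$$Cnh\{t^2\min(t^2,1)+(1+|t|)\min(t^4,1)\}\le Cnh\min(t^4,t^2).$$
Also $u_t^*Du_t\le|u_t|_\infty^2\operatorname{tr}D$. This proves (iii).

For (iv), put $\nu_l(z)=\int_{-z}^1y^lK(y)\,dy$. If $X_i=hz$ and $X_j=hz'$ with $z,z'\in[0,1]$, then $nhf(0)S_{ij}=k(z,z')+O(h)$, where
$$k(z,z')=\frac{\nu_2(z)-\nu_1(z)(z'-z)}{\nu_0(z)\nu_2(z)-\nu_1(z)^2}K(z'-z).$$
We have $\nu_1\ge0$ and $\nu_2(0)<\nu_1(0)$. For $z_0\in(\nu_2(0)/\nu_1(0),1)$, it follows that $k(0,z_0)<0<k(z_0,0)$. By continuity, $|S_{ij}-S_{ji}|\ge c/(nh)$ for at least $c(nh)^2$ pairs $(i,j)$. □

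Part (i) implies $|\Delta^\top u|^2\le Cu^\top Du$. Put $M=B-B^2$. Expanding $A=B+\Delta$ and using $AS^\top=A-AA^\top$, we obtain
$$|u^\top Au|+|A^\top u|^2\le Cu^\top(B+D)u, \tag{A.4}$$
$$|u^\top(AS^\top-M)u|\le C\{(u^\top Bu)(u^\top Du)\}^{1/2}+Cu^\top Du. \tag{A.5}$$
By spectral decomposition and the Cauchy–Schwarz inequality, these bounds remain true when each quadratic form is replaced by the trace against a common positive semidefinite matrix.

### A.2. Bounds for traces

The map $g\mapsto Ag$ from $H^s$ to $\mathbb R^n$ has Gram matrix $A\Gamma A^\top$. Let $g_y$ minimize $|y-Ag|^2+\lambda\|g\|_s^2$. The usual ridge regression identities say that the minimum is $y^\top(I+V)^{-1}y$, and that
$$Ag_y=Jy,\qquad\lambda\|g_y\|_s^2=y^\top J(I-J)y,\qquad y^\top Jy=\sup_{g\ne0}\frac{(y^\top Ag)^2}{|Ag|^2+\lambda\|g\|_s^2}. \tag{A.6}$$
Define $\delta$ by $\delta^{2s-4}=nh^{2s}/\lambda$, and put
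$$\varphi_s(\delta)=\begin{cases}\delta^{2s-4},&2<s<7/2,\\ \delta^3\log(1/\delta),&s=7/2,\\ \delta^3,&s>7/2.\end{cases}$$
Under (A4) and (2.5) we have $\delta^{2s-4}\sim\eta_n/(\gamma hr_n)$. By (2.4), $\delta\to0$ and $\varphi_s(\delta)\asymp hr_n$, with constants depending only on $s$ and $\gamma$.

**Lemma 2.** *Assume (A1)–(A3), $s>2$ and $\delta\to0$. Then*
$$\operatorname{tr}(JB)\le C\varphi_s(\delta)/h+o(1),\qquad\operatorname{tr}(JD)=o(1),\qquad\operatorname{tr}J=o(1/h).$$

*Proof.* Define $W\psi=h^{-2}Ag$, where $g$ is any function with $g''=\psi$ on $[0,1]$. By Taylor's formula and (A.2), $(W\psi)_i=\int p_i\psi$, where $|p_i|\le C/h$ and $p_i$ is supported in $[X_i-h,X_i+h]\cap[0,1]$. Each point lies in at most $Cnh$ of these windows, so
$$|W\psi|^2\le Cn\int_0^1\psi^2,\qquad\text{that is,}\qquad|Ag|^2\le Cnh^4\int_0^1(g'')^2. \tag{A.7}$$

For interior $i$ we have $\int p_i=-\mu_2/2+O(h)$. Let $\psi$ be smooth, $U_b$ interior, $X_i\in U_b$ and $x\in U_b'$. Then $|(W\psi)_i-\psi(x)\int p_i|\le C\int_{U_b'}|\psi'|$, whence
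$$\psi(x)^2\le C(W\psi)_i^2+Ch\int_{U_b'}(\psi')^2.$$
Average over $i$, integrate over $x$, and sum over the interior blocks. Their sets $U_b'$ cover $[0,1]$, so
$$\int_0^1\psi^2\le\frac Cn|W\psi|^2+Ch^2\int_0^1(\psi')^2. \tag{A.8}$$

There is a linear extension operator from $[0,1]$ to $\mathbb R$ that is bounded between the Sobolev spaces of every nonnegative integer order [15, Chapter VI, Theorem 5]. By interpolation, restriction followed by extension is bounded on $H^{s-2}$. Given $g\in H^s$, let $\psi$ be the extension of $g''|_{[0,1]}$. Since $(h/\delta)^{2s-4}=\lambda/(nh^4)$,
$$N^2:=\frac1{2\pi}\int\big(1+|h\omega/\delta|^{2s-4}\big)|\mathcal F\psi(\omega)|^2d\omega\le C\int_0^1\psi^2+\frac{C\lambda}{nh^4}\|g\|_s^2 .$$
Write $\psi=\psi_1+\psi_2$, where $\psi_1$ contains the frequencies with $h|\omega|\le\sqrt\delta$. Then $h^2\int(\psi_1')^2\le\delta N^2$ and $\int\psi_2^2\le\delta^{s-2}N^2$. Applying (A.8) to $\psi_1$ and (A.7) to $\psi_2$ gives
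$$\int_0^1\psi^2\le\frac Cn|W\psi|^2+C(\delta+\delta^{s-2})N^2.$$
For large $n$ the last term can be absorbed, and we get
$$nh^4N^2\le C\big(|Ag|^2+\lambda\|g\|_s^2\big).$$

Next, $We_t=-u_t/t^2$. By Plancherel's theorem,
$$y^\top Ag=\frac{h^2}{2\pi}\int\mathcal F\psi(\omega)\,y^\top We_{h\omega}\,d\omega.$$
The Cauchy–Schwarz inequality, the bound on $N$ and (A.6) now yield
$$J\preceq\frac{C}{nh}\int\frac{u_tu_t^*}{t^4(1+|t/\delta|^{2s-4})}\,dt .$$
The integral is a real matrix, because $u_{-t}$ is the complex conjugate of $u_t$.

By Lemma 1(iii), both $\operatorname{tr}(JD)$ and $h\operatorname{tr}J$ are at most
$$C\int\frac{\min(1,t^{-2})}{1+|t/\delta|^{2s-4}}\,dt,$$
which tends to zero by dominated convergence. Similarly,
$$\operatorname{tr}(JB)\le\frac Ch\int\frac{\min(t^2,t^{-4})}{1+|t/\delta|^{2s-4}}\,dt+o(1).$$
Splitting at $|t|=\delta$ and $|t|=1$ bounds the last integral by $C\varphi_s(\delta)$. □

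We also need a decomposition of $V$ by frequency. From the definition of $\Gamma$,
$$V=\frac{\delta^{2s-4}}{2\pi nh}\int\frac{u_tu_t^*}{(h^2+t^2)^s}\,dt .$$
For $\tau\in[\delta,1]$, let $V_1$ and $V_2$ be the contributions of $|t|\le\tau$ and $|t|>\tau$, and put $J_l=V_l(I+V_l)^{-1}$. These are the matrices $V$ and $J$ for the subspaces of $H^s$ with frequencies $h|\omega|\le\tau$ and $h|\omega|>\tau$. In particular $J_2\preceq J$, by (A.6).

On the second subspace, $\int(g'')^2\le(h/\tau)^{2s-4}\|g\|_s^2$. So (A.7) gives
$$\|V_2\|\le C(\delta/\tau)^{2s-4}. \tag{A.9}$$
By Lemma 1(iii),
$$\operatorname{tr}(V_2M)=\frac{\delta^{2s-4}}{2\pi h}\int_{|t|>\tau}\frac{\kappa(t)a(t)^3}{(h^2+t^2)^s}\,dt+o(1), \tag{A.10}$$
because the error is at most $C\int_{|t|>\delta}\min(1,t^{-2})|\delta/t|^{2s-4}dt$, which tends to zero.

**Lemma 3.** *Assume (A1)–(A4), (A6) and (2.5). Then $\operatorname{tr}(JM)\ge cr_n-o(1)$, where $c$ may depend on $\gamma$. If $s\le7/2$ and $r_n\to\infty$, then*
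$$\operatorname{tr}(JM)\sim\frac{\gamma_s^2}{4\gamma}\,r_n,\qquad\operatorname{tr}(J^2B)=o(r_n).$$

*Proof.* By (A6), $0\preceq M\preceq B$. As $t\to0$, $\kappa(t)a(t)^3\sim(\mu_2/2)^3t^6$. If $s\ge7/2$, then $\delta\ge\eta_n^{1/(2s-3)}$ for large $n$, so that $h=o(\delta)$ by (A3).

First take $\tau=\delta$. By (A.9), $J\succeq J_2\succeq cV_2$. The leading term of (A.10) is at least $c\varphi_s(\delta)/h$, which proves the first claim.

Now let $s\le7/2$ and $r_n\to\infty$, and take $\tau=\max\{h,(\delta^3hr_n)^{1/6}\}$. Since $\delta^3=o(hr_n)$, we have $\delta=o(\tau)$ and $\tau^3=o(hr_n)$. Thus $\|V_2\|\to0$, and
$$\operatorname{tr}(J_2^2B)\le\|V_2\|\operatorname{tr}(JB)=o(r_n).$$
If $g$ has frequencies $h|\omega|\le\tau$, then for large $n$
$$\lambda\|g\|_s^2\ge\lambda(2\tau^2/h^2)^{s-4}\|g\|_4^2\ge nh^8\tau^{-4}\|g\|_4^2 .$$
By (A.6), $J_1$ is therefore bounded by the matrix $J$ for smoothness 4 with $\tau$ in place of $\delta$. Lemma 2 gives $\operatorname{tr}(J_1B)\le C\tau^3/h+o(1)=o(r_n)$.

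Put $G=J-J_2$ and $Z=I-J_2$. Then $0\preceq G\preceq I$ and, for large $n$, $Z\succeq I/2$. The Woodbury identity gives
$$G=ZV_1^{1/2}\big(I+V_1^{1/2}ZV_1^{1/2}\big)^{-1}V_1^{1/2}Z\preceq2ZJ_1Z .$$
It follows that
$$\operatorname{tr}(GB)\le4\operatorname{tr}(J_1B)+4\operatorname{tr}(J_2^2B)=o(r_n),$$
$$\operatorname{tr}(J^2B)\le2\operatorname{tr}(GB)+2\operatorname{tr}(J_2^2B)=o(r_n).$$
Consequently $\operatorname{tr}(JM)=\{1+o(1)\}\operatorname{tr}(V_2M)+o(r_n)$.

It remains to evaluate (A.10). If $s<7/2$, then $\delta^{2s-4}/h\sim r_n/\gamma$, and the integral tends to $\pi\gamma_s^2/2$ by dominated convergence. If $s=7/2$, put $L=\log(1/\eta_n)$. Then $\delta^3/h\sim r_n/(\gamma L)$ and $\log(1/\tau)\sim L/6$. The integral is asymptotic to $\mu_2^3L/24=\pi\gamma_{7/2}^2L/2$. Both cases give the stated constant. □

### A.3. Proof of Proposition 1

The squared bias of $\hat m$ is $|(I-P)Am|^2=\inf_{g\in\mathcal G}|A(m-g)|^2$. The matrix of $\hat m$ is $P+(I-P)S$, whose squared Frobenius norm is $\operatorname{tr}P+\|S\|_F^2-\|PS\|_F^2$. By (1.2), the excess risk equals
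$$\operatorname{tr}P-\|PS\|_F^2=2\operatorname{tr}(PA)-\operatorname{tr}(PAA^\top).$$
By (A.4), its absolute value is at most $C\operatorname{tr}\{P(B+D)\}$.

Let $g=\sum_j\theta_jg_j$ with $|\theta|=1$, and put $u=h^{-2}Ag$. Uniformly in $\theta$, we have $|u|_\infty\le C$ and
$$u_i=-\mu_2g''(X_i)/2+O(h+w(h))$$
for interior $i$. Linear independence gives $|u|^2\ge cn$, so $\operatorname{tr}P=d$. Moreover $u^\top Du\le Cnh$. Since $S^0_{ij}=0$ for $|X_i-X_j|>2h$, (A.3) gives $u^\top Bu\le Cn\{h+w(h)^2\}$. Hence $\operatorname{tr}\{P(B+D)\}\le C\{h+w(h)^2\}$. □

### A.4. Proof of Proposition 2

Since $(I+V)^{-2}\preceq(I+2V)^{-1}$, the squared bias of $\hat m_\lambda$ satisfies
$$|Qm|^2\le\min_{g\in H^s}\Big\{|A(m-g)|^2+\frac\lambda2\|g\|_s^2\Big\}\le\inf_{g\in\mathcal G}|A(m-g)|^2+\frac{\lambda R^2}2 .$$
Its total variance is $\sigma^2\|S+JA\|_F^2$. Therefore
$$\rho(\hat m_\lambda)\le\frac{\lambda R^2}{2\sigma^2}+2\operatorname{tr}(JAS^\top)+\|JA\|_F^2. \tag{A.11}$$
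By (A.4) and $J^2\preceq J$, each of the last two terms is at most $C\operatorname{tr}\{J(B+D)\}$. Lemma 2 bounds this by $Cr_n+o(1)$, which proves the first claim.

Write $Q=O\bar Q$, with $O$ orthogonal and $\bar Q=(Q^\top Q)^{1/2}$. The two estimators have the same squared bias. Comparing their variances gives, for every $m$,
$$\begin{aligned}\mathcal R(\hat m_\lambda,m)-\mathcal R(\check m_\lambda,m)&=2\operatorname{tr}(\bar Q-Q)=\|(I-O)\bar Q^{1/2}\|_F^2\\&\ge\frac{\|\bar Q-Q\|_F^2}{\|Q\|}\ge\frac{\|Q-Q^\top\|_F^2}{4\|Q\|}.\end{aligned}$$
Here $\|Q\|\le\|A\|\le C$. By Lemma 1(iv),
$$\|Q-Q^\top\|_F^2\ge\tfrac12\|A-A^\top\|_F^2-4\|JA\|_F^2\ge c-Cr_n-o(1).$$
The second claim follows. □

### A.5. Proof of Proposition 3

We choose a prior under which the unhelped smoother is within a constant of the Bayes risk. We then bound from below what the oracle gains over that smoother.

Let $\Pi=\mathbf 1\mathbf 1^\top/n$ and $B_1=B+\Pi$. By Lemma 1, $B_1$ is positive definite and $B_1\preceq I$. Give the vector $m$ the prior $N(0,\sigma^2(B_1^{-1}-I))$. The design points are almost surely distinct, so every vector arises from a regression function.

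Marginally, $Y$ has covariance $\sigma^2(B^++\Pi)$, and the posterior mean of $m$ is $(I-B_1)Y$. The estimator $SY$ differs from the posterior mean by $(\Pi-\Delta)Y$. Since $\Delta\Pi=0$, its average risk exceeds the Bayes risk by
$$1+\operatorname{tr}(\Delta B^+\Delta^\top)\le C.$$
With $\mathrm E$ now denoting the prior expectation, (1.2) gives
$$\rho^*\ge\sigma^{-2}\,\mathrm E\sup_{g\in\mathcal G}\big\{2(Am)^\top Ag-|Ag|^2\big\}-C .$$
Write $Am=\zeta+\Delta m$, where $\zeta=Bm$ has law $N(0,\sigma^2M)$. By Lemma 1(ii), $\mathrm E|\Delta m|^2\le C\sigma^2$. Using $2|(\Delta m)^\top Ag|\le|\Delta m|^2+|Ag|^2$, we get
$$\rho^*\ge\sigma^{-2}\,\mathrm E\sup_{g\in\mathcal G}\big\{2\zeta^\top Ag-2|Ag|^2\big\}-C .$$

Take $\lambda=\gamma\sigma^2r_n/R^2$, and put $\xi=\zeta^\top J\zeta$ and $\alpha=\min\{1/2,R(\lambda/\xi)^{1/2}\}$. By (A.6), $\lambda\|g_\zeta\|_s^2\le\xi$, so $\alpha g_\zeta\in\mathcal G$. Hence
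$$\rho^*\ge\sigma^{-2}\,\mathrm E\big(2\alpha\xi-2\alpha^2|J\zeta|^2\big)-C,\qquad\alpha\xi=\min\big\{\xi/2,\ (\gamma\sigma^2r_n\xi)^{1/2}\big\}. \tag{A.12}$$
The variable $\xi/\sigma^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights lie in $[0,1]$ and sum to $\operatorname{tr}(JM)$. Thus $\operatorname{Var}\xi\le2(\mathrm E\xi)^2$ and $\operatorname{Var}\xi\le2\sigma^2\mathrm E\xi$.

For the first claim take $\gamma=1$. Since $|J\zeta|^2\le\xi$, the integrand in (A.12) is at least $\alpha\xi\ge0$. This settles the case $r_n<1$. If $r_n\ge1$, Lemma 3 gives $\mathrm E\xi\ge c\sigma^2r_n$. The Paley–Zygmund inequality gives $\mathrm P(\xi\ge\mathrm E\xi/2)\ge1/12$. So $\mathrm E(\alpha\xi)\ge c\sigma^2r_n$, as required.

Now let $s\le7/2$ and $r_n\to\infty$, and take $\gamma=\gamma_s/4$. By Lemma 3 and Chebyshev's inequality, $\xi/(\sigma^2r_n)\to\gamma_s$ in probability. Then $2\alpha\xi/(\sigma^2r_n)\to\gamma_s$ in probability as well. Also
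$$\mathrm E|J\zeta|^2\le\sigma^2\operatorname{tr}(J^2B)=o(r_n).$$
Fatou's lemma and (A.12) give $\rho^*\ge\{\gamma_s-o(1)\}r_n$.

For the matching upper bound, use (A.11) with $\gamma=\gamma_s$. Its first term is asymptotic to $\gamma_sr_n/2$. By (A.5) and Lemmas 2 and 3, its second term is $2\operatorname{tr}(JM)+o(r_n)\sim\gamma_sr_n/2$. By (A.4), its third term is at most $C\operatorname{tr}(J^2B)+C\operatorname{tr}(JD)=o(r_n)$. Thus $\rho^*\le\rho(\hat m_\lambda)\le\{\gamma_s+o(1)\}r_n$. □

### A.6. Proof of Proposition 4

For any $g$, the loss $|\hat m_g-m|^2$ equals $|A(Y-g)|^2+2\varepsilon^\top Ag$ plus a term free of $g$. Let $H$ be the Jacobian, at $AY$, of the projection onto the ellipsoid $A\mathcal G$. It exists almost surely, is symmetric, and satisfies $0\preceq H\preceq I$. The minimizing property of $\tilde g$, Gaussian integration by parts [14] and (A.4) give, for every $m$ and every $g\in\mathcal G$,
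$$\mathcal R(\tilde m,m)-\mathcal R(\hat m_g,m)\le2\,\mathrm E\operatorname{tr}(HA)\le C\,\mathrm E\operatorname{tr}\{H(B+D)\}. \tag{A.13}$$

In this proof take $\lambda=\gamma\sigma^2\eta_n^{1/2}/(hR^2)$, so that $\delta^{2s-4}=\eta_n^{1/2}/\gamma$. The constant $\gamma$ is chosen below.

Suppose that $\|\hat g_\lambda\|_s>R$. Then $A\tilde g=A\hat g_{\lambda'}$, where $\lambda'>\lambda$ solves
$$y^\top\Lambda(\Lambda+\lambda'I)^{-2}y=R^2,\qquad y=AY,\quad\Lambda=A\Gamma A^\top.$$
Put $x=\Lambda(\Lambda+\lambda'I)^{-2}y$. Implicit differentiation gives
$$H=\Lambda(\Lambda+\lambda'I)^{-1}-\frac{xx^\top}{y^\top\Lambda(\Lambda+\lambda'I)^{-3}y}\preceq J .$$
In all cases $\operatorname{tr}\{H(B+D)\}\le3n$. So (A.13) and Lemma 2 yield
$$\rho(\tilde m)\le C\varphi_s(\delta)/h+o(1)+Cn\sup_m\mathrm P(\|\hat g_\lambda\|_s\le R). \tag{A.14}$$

To bound the probability, take $\tau=1$, and let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\delta^{4-2s}A^\top V_2A$. By (A.9), $\ell_1\le C$. By Lemma 1,
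$$|A^\top u_t|^2\ge\tfrac12|Bu_t|^2-Cu_t^*Du_t\ge cn\qquad(1\le|t|\le2),$$
so that $\sum_j\ell_j\ge c/h$.

The number $p$ of eigenvalues of $V$ above 1 satisfies $p\le2\operatorname{tr}J=o(1/h)$. The matrix $4V(I+V)^{-2}$ is bounded below by $V_2$ minus a matrix of rank $p$. By Weyl's inequality, the $j$th eigenvalue of $A^\top V(I+V)^{-2}A$ is at least $\delta^{2s-4}\ell_{j+p}/4$. Hence (A.6) gives
$$\lambda\|\hat g_\lambda\|_s^2\ge c\sigma^2\delta^{2s-4}\sum_j\beta_jZ_j^2,\qquad0\le\beta_j\le1,\quad\sum_j\beta_j\ge c/h,$$
where the $Z_j$ are independent normal variables with unit variance. Whatever their means,
$$\mathrm Ee^{-\beta_jZ_j^2}\le(1+2\beta_j)^{-1/2}\le e^{-\beta_j/2}.$$
Since $\lambda R^2/(\sigma^2\delta^{2s-4})=\gamma^2/h$, Markov's inequality gives
$$\mathrm P(\|\hat g_\lambda\|_s\le R)\le\exp\{(C\gamma^2-c)/h\},$$
with $c$ and $C$ free of $\gamma$ and $m$. Fix $\gamma$ so small that $C\gamma^2<c$. The last term of (A.14) then tends to zero, because $n=o(h^{-2s-1})$.

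If $s<7/2$, then $\varphi_s(\delta)/h=r_n/\gamma$. If $h\asymp n^{-1/5}$, then $\delta\asymp h^{1/2}$, and $\varphi_s(\delta)/h\to0$ for every $s>3$. □

### A.7. Proof of Proposition 5

The bias bound in Section A.4 is unchanged. Let $\Sigma=\operatorname{diag}(v(X_i))$. The variance of $\hat m_\lambda$ exceeds that of $\hat m_g$ by $\sigma^2$ times
$$2\operatorname{tr}(JA\Sigma)-\operatorname{tr}\{(2J-J^2)A\Sigma A^\top\}\le2\operatorname{tr}(JA\Sigma).$$
By (A.3) and the Lipschitz property of $v$,
$$(\Sigma u)^\top B(\Sigma u)\le Cu^\top Bu+Ch^2|u|^2\le Cu^\top(B+D)u.$$
The Cauchy–Schwarz inequality and Lemma 1(i) then give $u^\top A\Sigma u\le Cu^\top(B+D)u$. Hence $\operatorname{tr}(JA\Sigma)\le C\operatorname{tr}\{J(B+D)\}$, and Lemma 2 completes the proof. □
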